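# Data-free guarantees of highly robust weak efficiency on subsets of the uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of an uncertain multi-objective program is highly robust if it is weakly efficient in every scenario. Such solutions often fail to exist, and we ask how much of the uncertainty can always be tolerated. Consider $m$ convex objectives on a compact convex subset of $\mathbb R^n$. Each depends continuously on its own parameter, which ranges over a compact set carrying a probability measure. Let $r(m,n)$ be the supremum of the numbers $r$ such that every such program has a highly robust solution once each uncertainty set is restricted to a suitable subset of probability at least $r^n$. We prove that $r(m,n)>0$ exactly when $m\ge n+1$. For $m\ge Cn\log^2(3n)$, with $C$ an absolute constant, we determine $r(m,n)$ up to absolute constant factors: its order is $\min\{1,\sqrt{\log(m/n)/n}\}$. For linear perturbations with log-concave distributions, $n+1$ objectives already guarantee a value of $r$ that is inverse polynomial in $n$. The retained subsets need not contain the nominal scenario. These results extend Pach's selection theorem from convex hulls to weakly efficient sets.

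**Keywords.** Robust optimization. Multi-objective optimization. Highly robust solutions. Selection theorems. Convex geometry.

## 1 Introduction

When the objectives of a decision problem are only known to lie in given uncertainty sets, one would like a decision that is not dominated in any scenario. This requirement goes back to Bitran's work on interval objectives [3], and Ide and Schöbel [14] call such decisions *highly robust*. The main difficulty is their existence, since the efficient sets of different scenarios need not intersect.

Goberna, Jeyakumar, Li and Vicente-Pérez [12] quantified this difficulty for convex programs with linearly perturbed objectives. Their *radius of highly robust weak efficiency* is the supremum of the factors $\beta$ by which the uncertainty sets can be scaled about the nominal data while a highly robust solution survives. Under ball uncertainty they identified it with the supremum of the sharpness moduli of the efficient solutions, and they derived sufficient conditions for its positivity. See [11] for linear programs and [22] for nonsmooth nonconvex ones. These guarantees depend on the data, and necessarily so: the radius vanishes for very simple programs with any number of objectives (Example 3).

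Scaling a convex body in $\mathbb R^n$ by $\beta\le1$ retains the fraction $\beta^n$ of its volume. We keep this way of measuring size but allow the retained subset to have any shape and position. This leads to a *probabilistic radius*, which turns out to have a lower bound depending only on the numbers of objectives and variables.

To illustrate the question, suppose that a facility $x\in\mathbb R^n$ serves $m$ users, and that user $i$ minimizes the Euclidean distance from $x$ to an uncertain site $u_i$. The weakly efficient set is $\operatorname{conv}\{u_1,\dots,u_m\}$. We thus seek large sets of sites, one per user, and a point lying in the convex hull of every choice of one site from each set.

For $m=n+1$ this is the subject of Pach's selection theorem [20], which provides sets containing a positive fraction of the sites. Fox, Pach and Suk [9] obtained the fraction $2^{-O(n^3\log n)}$. Karasev, Kynčl, Paták, Patáková and Tancer [16] gave a version for measures and showed that the fraction cannot exceed $n^{-(1/2-o(1))n}$.

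For general convex objectives the weakly efficient sets are curved. The overlap theorem of Gromov [13] (see also [15]) applies to curved simplices and yields a point lying in many of them. High robustness, however, requires a full product family of scenarios, and Bárány, Meshulam, Nevo and Tancer [1] showed that Pach's theorem fails for general continuous maps. We know of no earlier version of it for weakly efficient sets, nor of a sharp estimate for the growth of the fraction with $m$, even for convex hulls.

The contributions of this paper are as follows. Throughout, the robust feasible set and the uncertainty sets are compact, and the uncertainty is objective-wise.

- In Section 3, we show that $n+1$ convex objectives always give a probabilistic radius bounded below in terms of $n$. For linear perturbations with log-concave distributions, the bound is $c/(n^4\log 3n)$.
- In Section 4, we show that order $n\log n$ convex objectives give a radius of order at least $n^{-1/2}$ for arbitrary distributions. We also quantify the gain from further objectives.
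- In Section 5, we prove that this gain is optimal up to an absolute constant for $m\ge Cn\log^2(3n)$. A convex quadratic program under ball uncertainty is a worst case.

## 2 Preliminaries: the probabilistic radius

We write $\mathbb B_n$ for the Euclidean unit ball, $\Delta_m$ for the unit simplex, $|A|$ for the volume of $A$, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a convex body $K$, $\sigma_K$ is its support function. If $K=-K$, then $\|\cdot\|_K$ is its gauge, $K^\circ=\{h:\sigma_K(h)\le1\}$, and $N(A,K)$ is the least number of translates of $K$ covering $A$.

We use three known facts repeatedly.

- **(F1)** If $K=-K$, then $N(A,K)\le|A+\frac12K|/|\frac12K|$. Moreover, $c/\sqrt d\le|\mathbb B_d|^{1/d}\le C/\sqrt d$.
- **(F2)** (Milman and Pajor [19].) If $L\subseteq\mathbb R^d$ is a convex body with centroid $b$, then $\operatorname{core}L:=(L-b)\cap(b-L)$ has volume at least $2^{-d}|L|$.
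- **(F3)** (Brouwer.) Let $Q\subseteq\mathbb R^n$ be a convex body with $0$ in its interior. A continuous map $\Phi:Q\to\mathbb R^n$ with $\langle\Phi(x),x\rangle>0$ on the boundary of $Q$ has a zero.

We consider the uncertain program

$$(P)\qquad \operatorname*{V-min}_{x\in X}\ \big(f_1(x,u_1),\dots,f_m(x,u_m)\big),\qquad u_i\in\mathcal U_i,\quad i\in I:=\{1,\dots,m\}.$$

The robust feasible set $X\subseteq\mathbb R^n$, which incorporates any constraint uncertainty, is nonempty, compact and convex. Each $\mathcal U_i$ is a compact metric space with a Borel probability measure $\mu_i$. Each $f_i:\mathbb R^n\times\mathcal U_i\to\mathbb R$ is continuous, and convex in $x$. These are standing assumptions.

A point $\bar x\in X$ is *weakly efficient* for the scenario $(u_1,\dots,u_m)$ if no $x\in X$ satisfies $f_i(x,u_i)<f_i(\bar x,u_i)$ for all $i$. Equivalently, $\bar x$ minimizes $\sum_i\lambda_if_i(\cdot,u_i)$ on $X$ for some $\lambda\in\Delta_m$.

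**Definition 1 (Tolerable subsets)** Nonempty closed sets $\mathcal U_i'\subseteq\mathcal U_i$, $i\in I$, are *tolerable* if some $\bar x\in X$ is weakly efficient for every scenario in $\prod_i\mathcal U_i'$. Such a point is a *highly robust weakly efficient solution* for these sets.

**Definition 2 (Probabilistic radius)** The *probabilistic radius* of $(P)$ is

$$r(P):=\sup\Big\{\min_{i\in I}\mu_i(\mathcal U_i')^{1/n}:\ \mathcal U_1',\dots,\mathcal U_m'\text{ are tolerable}\Big\}.$$

We denote by $r(m,n)$ the infimum of $r(P)$ over all programs with $m$ objectives and $n$ variables.

A point that is weakly efficient for some of the objectives is weakly efficient for all of them. Hence $r(m,n)$ is nondecreasing in $m$.

**Link to the radius of [12].** We call $(P)$ *linearly perturbed* if $\mathcal U_i\subseteq\mathbb R^n$ and $f_i(x,u)=\bar f_i(x)+\langle u,x\rangle$. In [12], each $\mathcal U_i$ is a multiple of a convex body $\mathcal W_i$ with $0$ in its interior. The radius $\delta$ is the supremum of the $\beta$ for which the sets $\beta\mathcal W_i$ admit a highly robust solution. If $\mathcal U_i=\mathcal W_i$ and $\mu_i$ is uniform, then $r(P)\ge\min\{1,\delta\}$.

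**Example 3** Let $(QP)$ be the program with $X=\mathcal U_i=\mathbb B_n$, $\mu_i$ uniform and $f_i(x,u)=\frac12\|x\|^2+\langle u,x\rangle$. A point $\bar x$ is weakly efficient exactly when

$$0\in\operatorname{conv}\{\bar x+u_1,\dots,\bar x+u_m\}.\tag{1}$$

Taking all $u_i$ equal to $u$ forces $\bar x=-u$, so $\delta=0$ for every $m$.

If $m\le n$, then (1) makes the vectors $\bar x+u_i$ linearly dependent, which has probability zero under $\mu_1\otimes\dots\otimes\mu_m$. Hence $r(m,n)=0$ for $m\le n$.

We can now state the main result. Its proof is completed in Section 5.

**Theorem 4 (The guaranteed radius)** *There are absolute constants $c,C>0$ with the following properties.*

*(i) $r(m,n)>0$ if and only if $m\ge n+1$.*

*(ii) If $m\ge Cn\log(3n)$, then*
$$r(m,n)\ge c\min\Big\{1,\sqrt{\tfrac1n\log\tfrac{m}{n\log 3n}}\Big\}.$$

*(iii) If $m\ge Cn\log^2(3n)$, then*
$$c\min\Big\{1,\sqrt{\tfrac{\log(m/n)}{n}}\Big\}\le r(m,n)\le C\min\Big\{1,\sqrt{\tfrac{\log(m/n)}{n}}\Big\}.$$

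We first reduce the lower bounds to a statement about vector fields. A *regular system* consists of compact metric probability spaces $(\Omega_i,\mu_i)$ and continuous maps $g_i:\mathbb R^n\times\Omega_i\to\mathbb R^n$, $i\in I$, such that:

- for each $x$, the law of $g_i(x,\cdot)$ is absolutely continuous;
- for some $R>0$, one has $\langle g_i(x,\omega),x\rangle>0$ whenever $\|x\|\ge R$.

**Lemma 5 (Regularization)** *Let $\gamma>0$. Suppose that for every regular system and every $\varepsilon>0$ there are $x\in\mathbb R^n$ and Borel sets $A_i\subseteq\Omega_i$, each of measure at least $\gamma$, with*
$$\operatorname{conv}\{g_i(x,\omega_i):i\in I\}\cap\varepsilon\mathbb B_n\ne\emptyset\quad\text{for all }\omega\in\textstyle\prod_iA_i .$$
*Then $(P)$ has tolerable subsets with $\mu_i(\mathcal U_i')\ge\gamma$ for all $i$. If $(P)$ is linearly perturbed and its measures are log-concave, the hypothesis is needed only for systems in which each $g_i(x,\cdot)$ has a log-concave law.*

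**Proof.** Let $\varphi$ be an even smooth probability density supported in $\mathbb B_n$. Give $\Omega_i=\mathcal U_i\times\mathbb B_n$ the product of $\mu_i$ and the uniform measure. For $t\in\mathbb N$ put
$$F_{i,t}(x,u,\xi)=\int f_i(x+y/t,u)\varphi(y)\,dy+t\operatorname{dist}(x,X)^2+\langle\xi,x\rangle/t .$$

These functions are convex and differentiable in $x$, and their gradients form a regular system. Indeed, the term $\xi/t$ gives absolute continuity. By monotonicity, the gradients of the first and last terms have inner product at least $-M\|x\|$ with $x$, for some $M$, while the penalty contributes at least $2t\|x\|(\|x\|-\max_X\|\cdot\|)$. In the log-concave linearly perturbed case, the gradient is a translate of $u+\xi/t$, so its law is log-concave.

Apply the hypothesis with $\varepsilon=1/t$ to obtain $x_t$ and $A_{i,t}$. By convexity, for each $\omega\in\prod_iA_{i,t}$ there is $\lambda\in\Delta_m$ with
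$$\sum_i\lambda_iF_{i,t}(x_t,\omega_i)\le\sum_i\lambda_iF_{i,t}(y,\omega_i)+\|x_t-y\|/t\qquad\forall y\in X.\tag{2}$$

Convexity and compactness give a uniform bound $f_i(x,u)\ge-M'(1+\|x\|)$. Hence (2) yields $t\operatorname{dist}(x_t,X)^2\le M''(1+\|x_t\|)$ with $M''$ independent of $t$. Along a subsequence, $x_t\to\bar x\in X$.

Along a further subsequence, the closure of the projection of $A_{i,t}$ onto $\mathcal U_i$ converges in the Hausdorff metric to a compact set $\mathcal U_i'$. Every neighbourhood of $\mathcal U_i'$ has measure at least $\gamma$, so $\mu_i(\mathcal U_i')\ge\gamma$.

Given $u_i\in\mathcal U_i'$, choose $\omega_{i,t}\in A_{i,t}$ whose first components tend to $u_i$, and let $\lambda$ be a limit point of the corresponding weights in (2). Dropping the penalty on the left of (2) and passing to the limit shows that $\bar x$ minimizes $\sum_i\lambda_if_i(\cdot,u_i)$ on $X$. ∎

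## 3 Existence of solutions with $n+1$ objectives

We distribute the objectives over the vertices of a fine triangulation, a device familiar from fair division [24].

**Lemma 6 (A coloured triangulation)** *Let $g_1,\dots,g_{n+1}$ be a regular system and let $\varepsilon>0$. There is a triangulation of $[-R,R]^n$ whose vertices $a$ have colours $i(a)\in\{1,\dots,n+1\}$ such that, with $g_a:=g_{i(a)}(a,\cdot)$:*

*(i) each $n$-simplex has one vertex of each colour, and each vertex lies in at most $(n+1)!$ of them;*

*(ii) $\|g_i(a,\omega)-g_i(a',\omega)\|\le\varepsilon$ for all $i,\omega$ whenever $a,a'$ are vertices of one simplex;*

*(iii) for every choice of $\omega_a\in\Omega_{i(a)}$ at all vertices, some $n$-simplex $\tau$ satisfies $0\in\operatorname{conv}\{g_a(\omega_a):a\text{ a vertex of }\tau\}$.*

**Proof.** Take the Kuhn triangulation of a grid of mesh $\eta$. Its simplices have vertices $a_0$ and $a_l=a_{l-1}+\eta e_{\pi(l)}$, $1\le l\le n$, for a permutation $\pi$. Colour a vertex by the sum of its integer grid coordinates modulo $n+1$. This gives (i), and uniform continuity gives (ii) for small $\eta$.

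Let $\Phi$ be the piecewise affine map with $\Phi(a)=g_a(\omega_a)$. On the boundary of the cube, $\langle g_i(x,\omega),x\rangle$ has a positive minimum. Thus, for small $\eta$, $\langle\Phi(x),x\rangle>0$ there for every choice of the $\omega_a$. Now (iii) follows from (F3). ∎

By (ii) and Lemma 5, it suffices to find a simplex and large sets $A_a$ at its vertices such that $0\in\operatorname{conv}\{g_a(\omega_a)\}$ for *all* choices $\omega_a\in A_a$. For arbitrary measures we use the repeated bisection behind the same-type lemma of Bárány and Valtr [2].

**Theorem 7 (Existence: arbitrary distributions)** *If $m\ge n+1$, then $(P)$ has tolerable subsets, each of probability at least $2^{-n2^n(n+1)!}$.*

**Proof.** We may take $m=n+1$. In the triangulation of Lemma 6, start with $A_a=\Omega_{i(a)}$ at each vertex. Consider in turn every $n$-simplex, every set $V$ of $n$ of its vertices, and every sign vector $s\in\{\pm1\}^V$.

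By the Borsuk–Ulam theorem and absolute continuity, some hyperplane $h^\perp$ bisects the images under $g_a$ of the measures restricted to the current sets $A_a$, for $n-1$ of the vertices $a\in V$. Choose the sign of $h$ to suit the remaining vertex. Then
$$A_a\cap\{s_a\langle h,g_a\rangle>0\}$$
has at least half the measure of $A_a$ for each $a\in V$. Replace $A_a$ by this set. Each set is replaced at most $n2^n(n+1)!$ times.

At the end, let $C_a=\operatorname{conv}g_a(A_a)$. Any points $y_a\in C_a$, $a\in V$, are linearly independent: a nontrivial combination has positive inner product with the vector $h$ used for the signs of its coefficients. By connectedness, their determinant has constant sign on $\prod_{a\in V}C_a$.

For $n+1$ vectors of which any $n$ are independent, the signs of these determinants decide whether their convex hull contains $0$. In each simplex, therefore, the containment holds for all choices $\omega_a\in A_a$ or for none. By Lemma 6(iii), it holds for all choices in some simplex. ∎

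In the model of [12] the constant is far better.

**Theorem 8 (Existence: log-concave linear perturbations)** *Let $(P)$ be linearly perturbed, with $m\ge n+1$ and log-concave $\mu_i$. Then $r(P)\ge c/(n^4\log 3n)$.*

**Proof.** Take $m=n+1$ and a regular system with log-concave laws. In Lemma 6, draw the $\omega_a$ independently. Each $n$-simplex meets fewer than $(n+2)!$ simplices, itself included. By the Lovász local lemma and Lemma 6(iii), some simplex has containment probability at least $p:=1/(e(n+2)!)$. Write $y_1,\dots,y_{n+1}$ for its independent random vectors $g_a(\omega_a)$, and put
$$D_i=|\det(y_j:j\ne i)|.$$

The Carbery–Wright inequality [4] states that a nonzero polynomial $D$ of degree at most $n$ in a random vector with log-concave density satisfies
$$\Pr\big(|D|^{1/n}\le s\,\mathbb E|D|^{1/n}\big)\le Cs.$$
Apply it, together with Markov's inequality for the upper tail, with $s=cp/(n+1)$. Outside an event of probability $p/2$, each $\log D_i$ then lies in a fixed interval of length $Cn^2\log3n$.

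Divide these intervals into pieces of length at most $1/(6n)$. By the pigeonhole principle, there is an event $\mathcal E$ of probability
$$q\ge\tfrac p2\,(Cn^3\log3n)^{-(n+1)}$$
on which $0\in\operatorname{conv}\{y_i\}$ and each $\log D_i$ lies in one fixed piece.

For $\omega\in\mathcal E$, let $A_i$ consist of the values that can replace $\omega_i$ without leaving $\mathcal E$. By Fubini's theorem, the set of $\omega\in\mathcal E$ with $\mu_i(A_i)<q/(n+2)$ has probability at most $q/(n+2)$. We may therefore fix $\omega\in\mathcal E$ with $\mu_i(A_i)\ge q/(n+2)$ for all $i$.

Let $Y$ be the matrix with columns $D_iy_i$. By Cramer's rule, $Y\mathbf 1=0$. Replace $y_i$ alone by a vector $y_i'$ coming from $A_i$. This leaves $D_i$ unchanged and multiplies each other $D_j$ by a factor $t_{ji}$ with $|t_{ji}-1|\le1/(3n)$. Since the new tuple also lies in $\mathcal E$,
$$D_iy_i'=-\sum_{j\ne i}t_{ji}D_jy_j=D_iy_i+\sum_{j\ne i}(1-t_{ji})D_jy_j .$$

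Now choose such a vector $y_i'$ for every $i$. The matrix with columns $D_iy_i'$ equals $Y(\mathrm{Id}+E)$, where the absolute row sums of $E$ are at most $1/3$. The vector $(\mathrm{Id}+E)^{-1}\mathbf 1$ lies in its kernel and has all entries at least $1/2$. Hence $0\in\operatorname{conv}\{y_i'\}$.

Finally, $(q/(n+2))^{1/n}\ge c/(n^4\log3n)$, and Lemma 5 applies. ∎

## 4 Lower bounds for the radius with many objectives

Put $d=n+1$ and fix a regular system. Let $\Omega$ be the disjoint union of the $\Omega_i$, with the measure $\mu=\frac1m\sum_i\mu_i$. Write $g=g_i$ on $\Omega_i$, and set $w(x,\omega)=(g(x,\omega),1)\in\mathbb R^d$.

The plan is to construct, continuously in $x$, a vector lying in the cone generated by the vectors $w(x,\omega_i)$ for all scenarios in a large product set. Brouwer's theorem then provides an $x$ at which this vector is vertical.

We begin with the radial isotropic position of Tyler [26] and Forster [8]. It was recently used in [6] to place a centre in the convex hull of $O(n\log n)$ random points. For related selection results with many colours, see [7].

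**Lemma 9 (Continuous normalization)** *There is a continuous map $T$ from $R\mathbb B_n$ to the invertible $d\times d$ matrices such that $v=Tw/\|Tw\|$ satisfies*
$$\int vv^\top d\mu=\tfrac1d\,\mathrm{Id}\qquad\text{for each }x.\tag{3}$$

**Proof.** We minimize $F_x(T)=\int\log(\|Tw\|/\|w\|)\,d\mu$ over positive definite $T$ with determinant one.

Every linear hyperplane has measure zero under the law of $w(x,\cdot)$. By compactness, there is $\eta\in(0,1)$ such that $\mu\{|\langle e,w\rangle|\le\eta\|w\|\}\le1/(2d)$ for all unit vectors $e$ and all $x\in R\mathbb B_n$.

Let $s\ge1$ be the largest eigenvalue of $T$. The ratio $\|Tw\|/\|w\|$ is always at least $s^{1-d}$, and it is at least $\eta s$ outside a set of measure $1/(2d)$. Hence $F_x(T)\ge\log\eta+\frac12\log s$. Since $F_x(\mathrm{Id})=0$, minimizers exist and lie in a fixed compact set.

Two distinct minimizers could be written as $T_0^2=M^\top M$ and $T_1^2=M^\top e^DM$, with $D\neq0$ diagonal and traceless. The function $t\mapsto\log\sum_je^{tD_{jj}}(Mw)_j^2$ is strictly convex for almost every $\omega$, so $(M^\top e^{D/2}M)^{1/2}$ would have a smaller value. The minimizer is therefore unique, and hence continuous in $x$.

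As $F_x(T)$ depends only on $T^\top T$, the minimizer is optimal among all matrices of determinant one. Differentiating along $e^{tA}T$, with $A$ traceless, gives (3). ∎

For fixed $x$, consider the zonoid
$$Z=\Big\{\int\phi v\,d\mu:\ |\phi|\le1\Big\},\qquad \sigma_Z(h)=\int|\langle h,v\rangle|\,d\mu .$$
Part (ii) of the next lemma follows Talagrand's argument [25].

**Lemma 10 (The zonoid)** *(i) $d^{-1}\mathbb B_d\subseteq Z\subseteq d^{-1/2}\mathbb B_d$ and $|Z|\ge(2/d)^d$.*

*(ii) Let $d\ge8$ and $m\ge d\log d$. For independent $\omega_i\sim\mu_i$ and independent uniform signs $\varepsilon_i$,*
$$\mathbb E\Big\|\sum_i\varepsilon_iv(\omega_i)\Big\|_Z\le C\sqrt{md\log d}.$$

**Proof.** (i) For a unit vector $h$, (3) gives $1/d\le\sigma_Z(h)\le1/\sqrt d$. The volume formula for zonoids [23, Section 5.3] reads
$$|Z|=\frac{2^d}{d!}\,\mathbb E|\det(v^1,\dots,v^d)|,$$
where the $v^l$ are independent copies of $v$. Since $|\det|\le1$, the expectation is at least $\mathbb E\det^2=d!/d^d$.

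(ii) Let $p=\log d$, with conjugate exponent $p'$. If $\sigma_Z(h)\le1$, then $\|h\|\le d$, and so $\|\langle h,v\rangle\|_{L^{p'}(\mu)}\le d^{1/p}=e$. By (3), $\langle h,y\rangle=d\int\langle h,v\rangle\langle v,y\rangle\,d\mu$. Hölder's inequality gives
$$\|y\|_Z\le ed\,\|\langle v,y\rangle\|_{L^p(\mu)}.$$

Take $y=\sum_i\varepsilon_iv(\omega_i)$. Its inner product with a fixed unit vector is a sum of independent centred variables bounded by one, with total variance $m/d$. By Bernstein's inequality, its $L^p$ norm is at most $C(\sqrt{pm/d}+p)\le2C\sqrt{pm/d}$. Jensen's inequality and Fubini's theorem finish the proof. ∎

The factor $\sqrt{\log(m/n)}$ in Theorem 4 comes from the following variant of the zonoid trimmed regions of [17].

**Lemma 11 (Volume of trimmed regions)** *There are absolute constants $s_0,c_0>0$ with the following property. Let $Y$ be a bounded random vector in $\mathbb R^d$ with density at most $M$, and let $s_0\le s\le e^d$. Then*
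$$L_s(Y):=\{\mathbb E[\psi Y]:0\le\psi\le s,\ \mathbb E\psi\le1\}$$
*satisfies $M\,|L_s(Y)|\ge(c_0\sqrt{(\log s)/d})^d$.*

**Proof.** By scaling, take $M=1$. We use the following theorem of Paouris and Pivovarov [21, Theorem 1.1]. Let $\Gamma\subseteq\mathbb R^N$ be a convex body, $N\ge d$, and let $Y_1,\dots,Y_N$ be independent with densities at most one. Then the expected volume of $\{\sum_l\theta_lY_l:\theta\in\Gamma\}$ is smallest when the $Y_l$ are copies of $Y^*$, a uniform point in the centred ball of volume one.

Apply this to copies of $Y$ and $\Gamma=\{\theta\in[0,s/N]^N:\sum_l\theta_l\le1\}$. By linear programming duality, the random body has support function
$$\min_{t\ge0}\Big\{t+\frac sN\sum_l(\langle h,Y_l\rangle-t)_+\Big\}.$$
By the law of large numbers and equicontinuity, this converges almost surely, uniformly on the unit sphere, to $\min_{t\ge0}\{t+s\,\mathbb E(\langle h,Y\rangle-t)_+\}$. The limit is the support function of $L_s(Y)$. Bounded convergence gives $|L_s(Y)|\ge|L_s(Y^*)|$.

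The body $L_s(Y^*)$ is a centred ball. Its radius is at least $t$ whenever the first coordinate of $Y^*$ exceeds $t$ with probability at least $1/s$. That coordinate has density at least $c(1-t^2/\varrho^2)^{(d-1)/2}$ at $t\in[0,\varrho]$, where $\varrho=|\mathbb B_d|^{-1/d}$ has order $\sqrt d$. So the probability in question is at least $cte^{-Ct^2}$ for $t\le\varrho/4$. For $s_0$ large, we may take $t=c'\sqrt{\log s}$ with a small absolute constant $c'$. Now use (F1). ∎

**Lemma 12 (Comparison of neighbourhoods)** *For a probability measure $\nu$ on $\mathbb R^d$ and symmetric convex bodies $S,K$,*
$$\int\frac{\nu(y+S)}{\nu(y+K)}\,d\nu(y)\le N(S,\tfrac12K).$$

**Proof.** By Fubini's theorem, the left side equals $\int\big(\int_{y'+S}\nu(y+K)^{-1}d\nu(y)\big)d\nu(y')$. Cover $y'+S$ by translates of $\frac12K$. If $y$ lies in one of them, then $y+K$ contains it. Each translate thus contributes at most one to the inner integral. ∎

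**Theorem 13 (Lower bound: arbitrary distributions)** *There are absolute constants $k_0,c>0$ such that, if $k_0\le k\le e^d$ and $m\ge k^3d\log d$, then $(P)$ has tolerable subsets with*
$$\mu_i(\mathcal U_i')\ge\big(c\sqrt{(\log k)/d}\big)^d\qquad\text{for all }i\in I.$$

**Proof.** Ignoring surplus objectives, we may assume that $m=\lceil k^3d\log d\rceil\le C^d$. By Lemma 5 we may work with a regular system. Put
$$\Lambda=\sqrt{\log k},\qquad J=\lceil\log_2(k+1)\rceil,\qquad \beta=\Big(\frac{c_0\Lambda}{30\sqrt d}\Big)^d .$$
We take $k_0$ large. In particular, $d\ge8$, $\sqrt k\ge s_0$ and $J<\sqrt k$. For $x\in R\mathbb B_n$, let $v$ be given by Lemma 9, and let $\nu_i$ be its law under $\mu_i$.

*Step 1: removing scenarios with few neighbours.* We define continuous weights $1=a_0\ge a_1\ge\dots\ge a_J\ge0$ on $\Omega$. Given $a_j$, set
$$L_j=\Big\{\int\phi v\,d\mu:\ 0\le\phi\le ka_j,\ \int\phi\,d\mu\le1\Big\},\qquad S_j=Z+L_j-L_j .$$
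For $\omega\in\Omega_i$, set
$$q_j(\omega)=\int\big(1-\tfrac12\|y-v(\omega)\|_{S_j}\big)_+d\nu_i(y),\qquad a_{j+1}=a_j\min\{1,(q_j/\beta-1)_+\}.$$
These definitions give
$$a_{j+1}(\omega)>0\ \Longrightarrow\ \nu_i(v(\omega)+2S_j)\ge\beta,\tag{4}$$
$$a_{j+1}(\omega)<a_j(\omega)\ \Longrightarrow\ \nu_i(v(\omega)+S_j)\le4\beta.\tag{5}$$

We claim that $\theta:=\int(a_j-a_{j+1})\,d\mu\le k^{-1/2}$. Suppose not. Let $V$ have the law of $v$ under $\theta^{-1}(a_j-a_{j+1})\mu$, and let $U$ be independent of $V$ and uniform on $\frac12S_j$.

A translate of $\frac12S_j$ containing $v(\omega)$ lies in $v(\omega)+S_j$. By (5), every such translate therefore contains $V$ with probability at most $4\beta/\theta$. Hence $V+U$ has density at most $4\beta2^d/(\theta|S_j|)$.

Since $\sqrt k\,(a_j-a_{j+1})/\theta\le ka_j$, we also have
$$L_{\sqrt k}(V+U)\subseteq L_j+\tfrac12S_j\subseteq\tfrac32S_j .$$
Lemma 11 now yields
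$$\Big(\frac{c_0\Lambda}{\sqrt{2d}}\Big)^d\le\frac{4\cdot3^d\beta}{\theta}\le4(3\sqrt e)^d\beta,$$
contrary to the choice of $\beta$. This proves the claim, and so
$$\int(1-a_j)\,d\mu\le Jk^{-1/2}<1\qquad(0\le j\le J).\tag{6}$$

In particular $a_j$ is positive on a set of positive measure. The law of $v$ vanishes on linear hyperplanes, so $L_j$ has nonempty interior.

*Step 2: a continuous centre.* We have $Z\subseteq S_J\subseteq\dots\subseteq S_0\subseteq(k+1)Z$. Hence $|S_j|\ge2^{-d}|S_{j-1}|$ for some $j\in\{1,\dots,J\}$. Let $b_j$ be the centroid of $L_j$, and put
$$\alpha_j=\big(|S_j|/|S_{j-1}|-3^{-d}\big)_+,\qquad z_j=b_j+\int v\,d\mu,\qquad z=\sum_{j=1}^J\alpha_jz_j .$$
Then $z=\int\phi v\,d\mu$ for a bounded, everywhere positive function $\phi$.

All these objects depend continuously on $x$. Indeed, $v$ varies continuously in the uniform norm. Changing $v$ and $a_j$ uniformly by at most $\eta$ moves $L_j$ by at most $(k+1)\eta$ in the Hausdorff metric, as one sees by truncating $\phi$ at the new upper bound. Since $S_j\supseteq d^{-1}\mathbb B_d$, the function $a_{j+1}$ also varies continuously in the uniform norm. The assertion follows by induction and by continuity of volumes and centroids.

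Let $\Phi(x)$ consist of the first $n$ coordinates of $T^{-1}z$, so that
$$\Phi(x)=\int\frac{\phi}{\|Tw\|}\,g\,d\mu .$$
Then $\langle\Phi(x),x\rangle>0$ when $\|x\|=R$, and by (F3) we may fix $x$ with $\Phi(x)=0$. At this point $T^{-1}z=(0,t)$ with $t>0$. It remains to find large sets $A_i\subseteq\Omega_i$ such that
$$z\in\operatorname{cone}\{v(\omega_i'):i\in I\}\qquad\text{for all }\omega'\in\textstyle\prod_iA_i,\tag{7}$$
because applying $T^{-1}$ to (7) gives $0\in\operatorname{conv}\{g_i(x,\omega_i')\}$.

*Step 3: choice of the sets.* Put $K_j=Z+\operatorname{core}L_j$, and suppose that $\alpha_j>0$. By (F1) and (F2),
$$N(2S_{j-1},S_j)\le15^d,\qquad N(L_j,\operatorname{core}L_j)\le6^d .$$
The second bound gives $N(S_j,2K_j)\le36^d$. Together with (F1), this proves the first of the estimates
$$N(2S_{j-1},\tfrac1{16}K_j)\le C^d,\qquad N(2\mathbb B_d,\tfrac\Lambda2Z)\le(C\sqrt d/\Lambda)^d.\tag{8}$$
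The second follows from (F1), Lemma 10(i) and $\Lambda\le\sqrt d$.

For each $i$, independently draw $\omega_i\sim\mu_i$ and a uniform label $\ell_i\in\{1,\dots,J\}$. Write $v_i=v(\omega_i)$. With $j=\ell_i$, define
$$A_i=\begin{cases}\Omega_i,&\alpha_j=0,\\ \{\omega\in\Omega_i:v(\omega)\in v_i+\frac18K_j\},&\alpha_j>0,\ a_j(\omega_i)>0,\\ \{\omega\in\Omega_i:v(\omega)\in v_i+\Lambda Z\},&\alpha_j>0,\ a_j(\omega_i)=0.\end{cases}$$

In the second case, (4) gives $\nu_i(v_i+2S_{j-1})\ge\beta$. In the third, $\nu_i(v_i+2\mathbb B_d)=1$. Apply Lemma 12 with the bounds (8), then Markov's inequality and a union bound. With probability at least $3/4$, for all $i$,
$$\mu_i(A_i)\ge\frac1{8m}\min\Big\{\frac{\beta}{C^d},\Big(\frac{\Lambda}{C\sqrt d}\Big)^d\Big\}\ge\Big(\frac{c\Lambda}{\sqrt d}\Big)^d.\tag{9}$$

*Step 4: the sample is representative.* For $h\in\mathbb R^d$, let $\Psi_{j,h}=(2+ka_j)(\langle h,v\rangle-\frac18)_+$. Define the nonnegative random variables
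$$G_j=\sup_{\sigma_Z(h)\le1}\Big\{\int\Psi_{j,h}\,d\mu-\frac Jm\sum_{i:\ell_i=j}\Psi_{j,h}(\omega_i)\Big\},$$
$$H_j=\frac{2\Lambda J}m\,\#\{i:\ell_i=j,\ a_j(\omega_i)=0\}.$$

By (6), $\mathbb EH_j\le2\Lambda Jk^{-1/2}$. The expression in braces has mean zero, and $\mathbf 1_{\{\ell_i=j\}}\Psi_{j,h}(\omega_i)$ is a $(k+2)$-Lipschitz function of $\langle h,v_i\rangle$ vanishing at zero. Symmetrization and the Rademacher contraction principle [18, Lemma 6.3 and Theorem 4.12], followed by Lemma 10(ii), give
$$\mathbb EG_j\le\frac{CJk}m\,\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|_Z\le CJk\sqrt{\frac{d\log d}m}\le CJk^{-1/2}.$$

Thus $\mathbb E\sum_j(G_j+H_j)\le(C+2\Lambda)J^2k^{-1/2}\le1/8$ when $k_0$ is large. By Markov's inequality, we may fix an outcome satisfying both (9) and
$$G_j+H_j\le\tfrac12\qquad\text{for all }j.\tag{10}$$

*Step 5: verification of (7).* Let $\omega_i'\in A_i$ for all $i$, and let $\alpha_j>0$. Suppose that $z_j$ is not in the cone generated by the $v(\omega_i')$. Then there is $h$ with $\langle h,z_j\rangle>0$ and $\langle h,v(\omega_i')\rangle\le0$ for all $i$. Normalize it by $\sigma_{K_j}(h)=1$, so that $\sigma_Z(h)\le1$.

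By construction,
$$z_j+K_j\subseteq\Big\{\int\phi v\,d\mu:0\le\phi\le2\Big\}+L_j .$$
Every point on the right has the form $\int\phi v\,d\mu$ with $0\le\phi\le2+ka_j$ and $\int\phi\,d\mu\le3$. Comparing support functions gives
$$1<\sigma_{z_j+K_j}(h)\le\tfrac38+\int\Psi_{j,h}\,d\mu .$$

Now consider an index $i$ with $\ell_i=j$. If $a_j(\omega_i)>0$, then $v_i\in v(\omega_i')+\frac18K_j$. Hence $\langle h,v_i\rangle\le\frac18$ and $\Psi_{j,h}(\omega_i)=0$. If $a_j(\omega_i)=0$, then $\langle h,v_i\rangle\le\Lambda$ and $\Psi_{j,h}(\omega_i)\le2\Lambda$.

It follows that $\int\Psi_{j,h}\,d\mu\le G_j+H_j\le\frac12$, a contradiction. Hence every $z_j$ with $\alpha_j>0$ lies in the cone, and so does $z$. ∎

## 5 Convex quadratic programs and sharpness of the bounds

We return to Example 3. Uniform measures on balls also underlie the upper bound for $m=n+1$ in [16]. Here we need the dependence on $m$.

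**Theorem 14 (Upper bound: ball uncertainty)** *For $m\ge n$, one has $r(QP)\le C\sqrt{\log(2m/n)/n}$.*

**Proof.** We may assume $m\le ne^n$, since otherwise the claim follows from $r(QP)\le1$. Let $\bar x$ be highly robust for sets with $\mu_i(\mathcal U_i')\ge\theta^n>0$, and put $Y_i=\bar x+\operatorname{conv}\mathcal U_i'\subseteq2\mathbb B_n$.

For every $h$, some $Y_i$ lies in $\{y:\langle h,y\rangle\ge0\}$. Otherwise we could choose $u_i\in\mathcal U_i'$ with $\langle h,\bar x+u_i\rangle<0$ for all $i$, contradicting (1).

Let $b_i$ be the centroid of $Y_i$ and let $K_i=\operatorname{core}Y_i$. Since $b_i+K_i\subseteq Y_i$, every $h$ satisfies $\sigma_{K_i}(h)\le\langle h,b_i\rangle$ for some $i$. Consequently,
$$\Pi:=\{h:|\langle h,b_i\rangle|\le1\ \ \forall i\in I\}\subseteq\bigcup_{i\in I}K_i^\circ .$$

The Blaschke–Santaló inequality $|K_i||K_i^\circ|\le|\mathbb B_n|^2$ and (F2) give $|K_i^\circ|\le(2/\theta)^n|\mathbb B_n|$. On the other hand, Carl and Pajor [5] and Gluskin [10] proved that an intersection of $m\ge n$ centred slabs, each containing $\frac12\mathbb B_n$, has volume at least $(c/\sqrt{\log(2m/n)})^n$. Therefore
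$$\frac c{\sqrt{\log(2m/n)}}\le|\Pi|^{1/n}\le\frac{Cm^{1/n}}{\theta\sqrt n}.$$
As $m^{1/n}\le2e$, the result follows. ∎

**Proof of Theorem 4.** Part (i) follows from Example 3 and Theorem 7.

For (ii), note that $d\log d\le2n\log3n$, and put
$$k=\min\Big\{e^d,\Big(\frac m{2n\log3n}\Big)^{1/3}\Big\}.$$
If $e^d\ge k_0$ and $C\ge2k_0^3$, Theorem 13 gives
$$r(m,n)\ge\big(c\sqrt{(\log k)/d}\big)^{1+1/n}\ge c'\sqrt{(\log k)/n},$$
which is the required bound. For the finitely many remaining values of $n$, it follows from Theorem 7 after decreasing $c$.

Under the hypothesis of (iii), $m/(n\log3n)\ge\sqrt{m/n}$. The lower bound then follows from (ii), and the upper bound from Theorem 14. ∎

We close with two consequences. The first concerns the model of [12].

**Corollary 15 (Linearly perturbed programs)** *Let $(P)$ be linearly perturbed, with convex bodies $\mathcal W_i$ as uncertainty sets and $m\ge n+1$. There are convex bodies $\mathcal W_i'\subseteq\mathcal W_i$ with $|\mathcal W_i'|\ge|\beta\mathcal W_i|$ that admit a highly robust weakly efficient solution, where $\beta=c/(n^4\log3n)$. If $m\ge Cn\log^2(3n)$, one may take $\beta=c\min\{1,\sqrt{\log(m/n)/n}\}$, and this order is best possible.*

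**Proof.** Apply Theorems 4 and 8 to the uniform measures. A point $\bar x$ is highly robust exactly when, for each $y\in X$, some index $i$ satisfies $f_i(y,u)\ge f_i(\bar x,u)$ for all $u\in\mathcal U_i'$. This inequality is affine in $u$, so the tolerable sets may be replaced by their convex hulls. Optimality follows from Theorem 14. ∎

**Corollary 16 (Pach's theorem with many colours)** *Let $\mu_1,\dots,\mu_m$ be compactly supported probability measures on $\mathbb R^n$, with $m\ge Cn\log^2(3n)$. There are a point $p$ and closed sets $Y_i$ with*
$$\mu_i(Y_i)\ge\Big(c\min\Big\{1,\sqrt{\tfrac{\log(m/n)}n}\Big\}\Big)^n$$
*such that $p\in\operatorname{conv}\{y_1,\dots,y_m\}$ whenever $y_i\in Y_i$ for all $i$. The bound is optimal up to the value of $c$.*

**Proof.** Apply Theorem 4 to $f_i(x,u)=\frac12\|x-u\|^2$, with $X$ a ball containing the supports. Theorem 14 shows optimality for the uniform measure on $\mathbb B_n$. ∎

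## 6 Conclusions and further research

Under the compactness assumptions of Section 2, every convex program with more objectives than variables has a highly robust weakly efficient solution on subsets of its uncertainty sets whose probabilities are bounded below independently of the data. With no more objectives than variables, no such guarantee exists. For $m\ge Cn\log^2(3n)$, Theorem 4 determines the best guaranteed radius up to an absolute constant. In particular, a radius independent of the dimension can be guaranteed only with exponentially many objectives.

The order of $r(m,n)$ is not determined here for $n+1\le m<Cn\log^2(3n)$. At $m=n+1$ our bound is inverse polynomial for log-concave linear perturbations, but extremely small in general. It is natural to ask whether $r(n+1,n)$ has order $n^{-1/2}$.

The proofs rely on Brouwer's theorem and give no efficient algorithm. They also choose the retained subsets, which need not contain the nominal scenario. The problem posed in [12] of expressing the radius $\delta$ of a given program in terms of its data is a different question, and it is not addressed here.
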